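# Superexponential Algebraic Complexity of the Optimal Density in Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the density on $[0,1]$ which has $n$ given rational moments and the least $L_2$ norm of its first or second derivative. In the worst case, an exact calculation of its roughness by arithmetic, radicals and polynomial equations in one unknown needs an equation of degree at least $n^{n/2}\exp(-O(n))$. One equation of degree $n^{n/2}\exp(O(n))$ always suffices. Both bounds also hold for the penalized problem with a rational penalty parameter. For the second derivative, an example with two moments is shown to have no solution by radicals.

## 1. Introduction

Without a sign constraint, the smoothest function with given moments is found from a linear system. When the function must be a density, it has knots whose positions depend on the data. Let $J(f)=\int_0^1 (f^{(m)})^2dt$ and $L_jf=\int_0^1t^jf(t)\,dt$. Hong (1992, 1994) studied the following problem on the Sobolev space $W_m^2$, with $c_0=1$.

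Problem $(P_0)$:
$$\text{Minimize } J(f)\text{ on }W_m^2\qquad\text{subject to: } L_jf=c_j,\ j=0,\dots,n,\ \text{ and } f\ge0 .$$

Hong (1994) remarked that the exact minimizer can be found, though laboriously, and proposed a discrete substitute. He proved its convergence for a penalized problem with $m=1$ and implemented it for $m=2$. The discrete problem is a quadratic program, so rational data give a rational solution. We ask whether, for these two values of $m$, the approximation can be improved to an exact calculation of moderate size. For an atomic measure with given moments this is possible, since the atoms are the roots of one polynomial of degree about $n/2$ (cf. Karlin and Studden (1966)).

Algebraic obstructions to exact optimization were studied by Bajaj (1988) and Nie et al. (2010), and recently by Filipović et al. (2026) for best approximation constants. The closest work in density estimation is that of Grosdos et al. (2020), who proved a transcendence theorem for the log-concave maximum likelihood estimator. Bannister et al. (2014) stressed that high algebraic degree is not an obstruction by itself, since nested square roots already have high degree. They bounded instead the largest degree of an equation that has to be solved, and obtained lower bounds of order $n^{0.677}$ for drawings of graphs with $n$ vertices. We know of no earlier bound of either kind for problem $(P_0)$.

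In this paper we show that, for $m=1,2$, both quantities have worst-case logarithm $\frac n2\log n+O(n)$. With $18$ moments an equation of degree above $2\cdot10^{14}$ can already be unavoidable. The bounds also apply to the penalized problem, whose solution is the limit in Hong's convergence theorem. They concern exact values and do not limit the speed of numerical approximation.

## 2. Exact solution

Throughout, $m\in\{1,2\}$, $n\ge1$, and $\alpha\ge0$ is rational. For $\alpha>0$ we divide Hong's penalized objective by $\alpha$.

Problem $(P_\alpha)$:
$$\text{Minimize } J(f)+\frac1\alpha\sum_{j=1}^n(c_j-L_jf)^2\text{ on }W_m^2\qquad\text{subject to: } L_0f=c_0\ \text{ and } f\ge0 .$$

Call $c=(c_0,\dots,c_n)$ *admissible* if $c_0>0$ and the constraints of $(P_\alpha)$ can be met. The solution then exists and is unique (cf. Hong (1992, 1994)). Let $V_\alpha(c)$ be the minimum, so that $V_\alpha(\lambda c)=\lambda^2V_\alpha(c)$ for $\lambda>0$.

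The *root degree* of an algebraic number is the least $k$ with the following property: the number lies in a field obtained from $\mathbb Q$ in finitely many steps, each adjoining a radical of any order or a root of a polynomial of degree at most $k$ over the preceding field. This combines the two models of Bannister et al. (2014). The root degree is at most the degree. The Galois group of a number means that of its minimal polynomial over $\mathbb Q$.

### 2.1 A lower bound

Let $\mathfrak S_k$ denote the symmetric group, and put
$$r=\lfloor n/2\rfloor-1,\qquad D_n=2^r\binom{r(2r-1)}{r}.$$

**Theorem 2.1** Let $m\in\{1,2\}$, let $n\ge18$, and let $\alpha\ge0$ be rational. There is a nonempty open set $U$ of admissible vectors in $\{c_0=1\}$ in which the rational vectors with the following properties are dense.

(i) $V_\alpha(c)$ is algebraic, and its Galois group has a subgroup which maps onto $\mathfrak S_{D_n}$.

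(ii) $V_\alpha(c)$ and at least one knot of the solution have root degree at least $D_n$.

If $\alpha$ is zero, or small enough in terms of $n$, then $U$ can be chosen to consist of moment vectors of densities.

We compute Galois groups through monodromy, using irreducible incidence varieties and simple branch points. This method is due to Harris (1979), who applied it to bitangents of plane curves. Our density will have one large bump and $r$ small ones. The small bumps have $D_n$ complex counterparts, and their effect on the large bump separates the branch points.

The proof uses four lemmas. Let $\mathcal P$ be the space of complex polynomials of degree at most $n$. For $p=\sum p_jt^j$ and $g=\sum g_jt^j$ write
$$c(g)=\sum_{j=0}^nc_jg_j,\qquad \langle p,g\rangle=\sum_{j=1}^np_jg_j .$$
The first lemma is a form of the characterization in Hong (1992) which allows atoms at $0$ and $1$.

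**Lemma 2.1** A nonnegative $f\in W_m^2$ solves $(P_\alpha)$ if and only if there are a real $p\in\mathcal P$ and a finite measure $\mu\ge0$ carried by $\{f=0\}$ such that
$$\int f^{(m)}g^{(m)}=\int g\,d\mu-\int gp\qquad\forall g\in W_m^2, \tag{2.1}$$
$$c(g)=\int fg-\alpha\langle p,g\rangle\qquad\forall g\in\mathcal P. \tag{2.2}$$
In this case $V_\alpha(c)=-c(p)$.

**Proof** Under these conditions $f$ is feasible, and the derivative of the convex objective towards a feasible $\tilde f$ is $2\int\tilde f\,d\mu\ge0$. So $f$ is optimal. Taking $g=f$ in (2.1) and $g=p$ in (2.2) gives the value.

Conversely, a solution $f$ is positive on some interval. Its moment vector is therefore interior to the domain of the convex function $V_0$, which has a subgradient $-2p$ there. If $\alpha>0$, optimality lets us choose it with $\alpha p_j=L_jf-c_j$ for $j\ge1$. Thus (2.2) holds, and $f$ minimizes $J(g)+2\int pg$ over $g\ge0$. The first variation is a positive functional which vanishes at $f$. This gives (2.1). ∎

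For a polynomial $p$ and complex $a\ne b$, let $F=F_{p,a,b}$ be the polynomial with $F^{(2m)}=(-1)^{m+1}p$ and with zeros of order at least $m$ at $a$ and $b$. It is obtained from any $P$ with $P^{(2m)}=(-1)^{m+1}p$ by subtracting the remainder modulo $(t-a)^m(t-b)^m$. So $F$ is a polynomial over $\mathbb Q$ in $(p,a,b,t)$, and it is defined also for $a=b$.

Call the ordered pair $e=(a,b)$, $a\neq b$, an *arch* of $p$ if $F^{(m)}(a)=F^{(m)}(b)=0$. For $m=1$ this is a bitangent of the graph of $P$. An arch is *flat* if $F^{(m+1)}$ vanishes at one of its ends, and *regular* otherwise. Its *reverse* is $\bar e=(b,a)$. Its *mass* is $w(e)=\int_a^bF$, so that $w(\bar e)=-w(e)$.

Write $a=x-y$ and $b=x+y$, and consider the equations
$$A=\int_{-1}^1p(x+ys)(1-s^2)^{m-1}ds=0,\qquad B=\int_{-1}^1p'(x+ys)(1-s^2)^{m}ds=0. \tag{2.3}$$
Integration by parts shows that $F^{(m)}(a)$ and $F^{(m)}(b)$ are nonzero constant multiples of $y^m(2mA\mp yB)$. Hence the solutions of (2.3) with $y\ne0$ are the arches. Those with $y=0$ are the multiple roots of $p$. Equivalently, $(a,b)$ is an arch when $p$ is orthogonal to $1$ and $t$ for the weight $((t-a)(b-t))^{m-1}$. In particular, a real $p\ne0$ changes sign at least twice inside each real arch.

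**Lemma 2.2** Let $p$ have degree $d\ge2$.

(i) System (2.3) has $d(d-1)$ solutions, counted with multiplicity, and none at infinity.

(ii) At an arch, $\partial F/\partial a=\partial F/\partial b=0$. A regular arch is a simple solution.

(iii) An arch at whose ends $F$ has zeros of exact orders $m+2$ and $m+1$ is a double solution. So is a root of $p$ of multiplicity exactly two.

**Proof** A solution at infinity is a nonzero solution for $p=t^d$, and hence an arch of $t^d$. Then $tF'-(d+2m)F$ has degree less than $2m$ and $m$-fold zeros at $a$ and $b$, so it vanishes. This makes $F$ a monomial with two distinct zeros, which is impossible. Bézout's theorem gives (i).

Move the ends of an arch to $a+s$ and $b+s'$. The change in $F$ is minus the Hermite interpolant of its derivatives of order less than $m$ at the new ends. It is therefore $O(|s|^2+|s'|^2)$, and the two equations have linear parts $F^{(m+1)}(a)s$ and $F^{(m+1)}(b)s'$. This gives (ii).

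If the zeros at $a$ and $b$ have orders $m+2$ and $m+1$, the change is $O(|s|^3+|s'|^2)$. The second equation gives $s'=O(s^3)$, and the first becomes $\frac12F^{(m+2)}(a)s^2+O(s^3)=0$. At a double root $x$ of $p$, the Jacobian of $(A,B)$ with respect to $(x,y^2)$ is a nonzero multiple of $p''(x)^2$. This proves (iii). ∎

**Lemma 2.3** Let $q$ be monic of degree $d\ge16$, with its other coefficients algebraically independent over $\mathbb Q$. System (2.3) for $q+\sigma$ has a multiple solution only at finitely many values $\sigma_k$, all nonzero. Moreover:

(i) At each $\sigma_k$ the multiple solutions consist of one double root or of one pair $e,\bar e$ of flat arches. They are double solutions, and they split like $\pm\sqrt{\sigma-\sigma_k}$.

(ii) The masses of the distinct arches of $q+\sigma_k$, one from each pair $e,\bar e$, are linearly independent over $\mathbb Q$.

(iii) Loops in the $\sigma$-plane induce every permutation of the arches of $q$ which commutes with reversal.

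**Proof** Call a multiple root or a flat arch a *defect*. We consider configurations of $k$ distinct points with $l$ linear conditions on a monic $p$ of degree $d$. An arch has $(k,l)=(2,2)$, a multiple root has $(1,2)$, and a flat arch has $(2,3)$. Thus a defect together with at most two further arches, all on distinct points, has $l=k+1$. The following have $l=k+2$:

- a triple root, or an arch at whose ends the orders of $F$ add up to at least $2m+4$;
- a multiple root at an end of an arch;
- a flat arch having exactly one end in common with another arch;
- two defects with no common point;
- a defect and, on other points, two arches with exactly one common end.

In all these configurations the conditions are independent. Indeed, each expresses some $P^{(j)}(z)$ with $j\ge m$ through derivatives of $P$ of order less than $m$. The pairs $(z,j)$ are distinct, except for the two conditions at a common end of two arches. The difference of those two involves only derivatives of order less than $m$, and contains the value of $P$ at another end with a nonzero coefficient. Counting at each point all derivatives up to the highest one used gives at most $6m+7\le d+2m$ values. By Hermite interpolation these can be prescribed freely, with the leading coefficient of $P$ fixed.

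Each configuration therefore defines an affine bundle over the space of $k$ distinct points. This is an irreducible variety over $\mathbb Q$ of dimension $d+k-l$.

It follows that $q$ has no defect. By Lemma 2.2 the values $\sigma_k$ are finite in number and nonzero. Put $p=q+\sigma_k$. The field $\mathbb Q(p)$ of its coefficients has transcendence degree at least $d-1$, so no configuration in the list occurs. Hence $p$ has exactly one defect up to reversal, of the kind in Lemma 2.2 (iii). The defect and the other unordered arches have no points in common.

A configuration of $p$ with $l=k+1$ is a generic point of its variety. So any two of the same type are conjugate over $\mathbb Q(p)$. Let $G$ be the Galois group over $\mathbb Q(p)$ of the field generated by the solutions of (2.3). Then $G$ fixes the defect, with its orientation. It is transitive on the regular arches, and the stabilizer of a regular arch $e_1$ is transitive on the regular arches other than $e_1,\bar e_1$. The masses have average zero on each of these orbits, because the orbits are closed under reversal.

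Now take a rational linear relation among the masses. Averaging over $G$ shows that the term of the flat arch, if there is one, is zero. Averaging over the stabilizer of $e_1$ then shows that the term of $e_1$ is zero.

It remains for (ii) to see that no mass vanishes. By genericity it is enough to check this at one point of the variety of a defect and one further arch. Take real points, with the intervals disjoint from each other and from the multiple root. Let $P$ have zeros of the required orders at these points and its remaining zeros far away. Then $F=P$ has constant sign on each interval, and (ii) follows.

Finally, consider the curve $B=0$, which does not depend on $\sigma$. At $(x,y)=(\cos\theta,i\sin\theta)$ its leading form is a nonzero multiple of the Gegenbauer polynomial $C_{d-1}^{(m+1)}(\cos\theta)$, by Laplace's integral (cf. Szegő (1975)). So this form has $d-1$ distinct linear factors. The coefficient of $t$ in $q$ enters $B$ only through the constant term and is transcendental over the other coefficients. Hence the curve has no finite singular point either. It is a smooth projective plane curve, and so it is connected.

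The equation $A=0$ defines $\sigma$ as a function on this curve, and the double solutions are its simple critical points. This completes (i) and shows that the monodromy is transitive. Its generators have the form $(e\ \bar e)$ or $(e\ e')(\bar e\ \bar e')$. The first form occurs because $q'$ has a root. The induced group on unordered arches is transitive and generated by transpositions, so it is the symmetric group. Conjugating $(e\ \bar e)$ now gives (iii). ∎

**Lemma 2.4** Let $(a,b)$, $a<b$, be an arch of a real polynomial $p$. Suppose that $p(a)>0$ and that $p$ has only two zeros in $[a,b]$, counted with multiplicity. Then the arch is regular and $F>0$ on $(a,b)$.

If $p$ has finitely many disjoint arches of this kind inside $(0,1)$ and $p\ge0$ on the rest of $[0,1]$, then the function equal to $F$ on each arch and zero elsewhere satisfies (2.1).

**Proof** By Rolle's theorem $F$ has no zeros in $[a,b]$ besides the $2m+2$ at the ends. So the arch is regular and $F$ has constant sign. If $m=1$, then $F''(a)=p(a)>0$. If $m=2$, then $F'''$ has three zeros in $(a,b)$, and both zeros of $p$ lie between them. So $F'''$ decreases from $a$ to its first zero, and $F'''(a)>0$.

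For $\mu$ take $p\,dt$ off the arches and, if $m=2$, add the atoms $F'''(a)$ and $-F'''(b)$ at their ends. ∎

We now construct the data. Put $d=2r$ and $\xi=1/4$. Let $Q$ be the quadratic orthogonal polynomial on $[\frac12,\frac34]$ for the weight $(t-\xi)^d((t-\frac12)(\frac34-t))^{m-1}$, normalized by $Q(\xi)=1$. Then
$$p^0=(t-\xi)^dQ\in\mathcal P$$
has the regular arch $(\frac12,\frac34)$, by Lemma 2.4. This continues to an arch $e_0(p)$ for $p$ near $p^0$. Define a linear functional $\Psi(p)$ on $\mathcal P$ by
$$\Psi(p)(g)=\int_{e_0(p)}F_{p,e_0(p)}\,g-\alpha\langle p,g\rangle .$$
By Lemma 2.2 (ii) and integration by parts, $\Psi'(p^0)$ is the symmetric form
$$(g,h)\mapsto-\int_{e_0}F_{g,e_0}^{(m)}F_{h,e_0}^{(m)}-\alpha\langle g,h\rangle. \tag{2.4}$$
It is negative definite on real polynomials. So $\Psi$ is locally biholomorphic. If $\delta_\xi$ denotes evaluation at $\xi$, the number $\kappa=(\Psi'(p^0)^{-1}\delta_\xi)(\xi)$ is nonzero.

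Next choose $r$ disjoint compact real intervals. The $d$ linear conditions which make them arches have a nonzero real solution $q$ of degree at most $d$. It changes sign twice in each interval, so it has degree $d$ and may be taken monic. By Lemma 2.4 these arches are regular and have positive mass. They persist under small real perturbations, so we may assume that $q$ satisfies the hypothesis of Lemma 2.3.

For $v\in\mathbb C^{n+1}$ put
$$p_{\varepsilon,v}(t)=\sum_{j=0}^n\varepsilon^{(d-j)_+}v_j(t-\xi)^j,\qquad \tilde p_{\varepsilon,v}(u)=\sum_{j=0}^n\varepsilon^{(j-d)_+}v_ju^j .$$
Then $p_{\varepsilon,v}(\xi+\varepsilon u)=\varepsilon^d\tilde p_{\varepsilon,v}(u)$, and we identify the arches of the two polynomials accordingly. Define $v(\sigma)$ by $p_{0,v(\sigma)}=p^0$ and $\tilde p_{0,v(\sigma)}=q+\sigma$. Only its coordinate $v_0$ depends on $\sigma$. Our data are
$$c_\varepsilon(\sigma)=\Psi(p_{\varepsilon,v(\sigma)}),$$
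where $\sigma$ lies in a fixed disc containing $0$ and all the $\sigma_k$.

For small $\varepsilon$ and $v$ near $v(\sigma)$, system (2.3) for $\tilde p_{\varepsilon,v}$ has $d(d-1)$ solutions near those for $q+\sigma$. Where these are distinct, a *selection* $S$ is a set of $r$ of them, no two reverse to each other. There are $D_n$ selections. Write $w(S)=\sum_{e\in S}w(e)$, with masses taken in the variable $u$. We study the equation
$$c(g)=\Psi(p)(g)+\sum_{e\in S}\int_eF_{p,e}\,g\qquad\forall g\in\mathcal P. \tag{2.5}$$

**Claim 2.1** For small $\varepsilon>0$, each selection $S$ for $q$ gives a holomorphic solution $p_S(c)$ of (2.5) near $c_\varepsilon(0)$. Continuation along loops in the curve $c_\varepsilon(\sigma)$ realizes every permutation of the labels $S$.

**Proof** For $p=p_{\varepsilon,v}$ the sum in (2.5) equals
$$\varepsilon^{d+2m+1}\sum_{e\in S}\int_eF_{\tilde p_{\varepsilon,v},e}(u)\,g(\xi+\varepsilon u)\,du .$$
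Take $c=c_\varepsilon(\sigma)$, apply $\Psi^{-1}$, and divide the coefficient of $(t-\xi)^j$ by $\varepsilon^{(d-j)_+}$. With $\eta=\varepsilon^{2m+1}$, equation (2.5) becomes
$$v+\eta H(\varepsilon,v,S)=v(\sigma),\qquad H(0,v(\sigma),S)=(\kappa\,w(S),0,\dots,0). \tag{2.6}$$
Here $H$ is holomorphic in $\varepsilon$, $v$ and the ends of the arches, and symmetric in the members of $S$. Varying $c$ only changes the right-hand side $v(\sigma)$. So a nonsingular solution extends holomorphically to a full neighborhood of $c_\varepsilon(\sigma)$.

Fix small disjoint discs $\Omega_k$ about the $\sigma_k$, not containing $0$. Outside them the implicit function theorem gives one nonsingular solution for each selection. These solutions are permuted exactly as the selections for $q+\sigma$ are.

Now let $\sigma\in\Omega_k$. By Lemma 2.3 (i) and the Weierstrass preparation theorem, the solutions of (2.3) are holomorphic functions of $(\varepsilon,v,\zeta)$, where
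$$\zeta^2=v_0-\phi(\varepsilon,v_1,\dots,v_n) \tag{2.7}$$
and $\phi$ is holomorphic. The map $\zeta\mapsto-\zeta$ induces an involution $\pi_k$ of the selections. If $\pi_kS=S$, then $H$ is even in $\zeta$, and so holomorphic in $(\varepsilon,v)$. The corresponding solution is single-valued on $\Omega_k$.

If $\pi_kS\ne S$, solve (2.6) and (2.7) for $(v,\sigma)$ in terms of $(\varepsilon,\zeta)$. This is possible by the implicit function theorem at $\varepsilon=0$. For $j\ge1$ we have $v_j=v_j(0)+O(\varepsilon\eta)$. Hence
$$\sigma=\sigma_k(\varepsilon)+\zeta^2+\eta\kappa\,w_S(\zeta)+O(\varepsilon\eta),$$
where $\sigma_k(\varepsilon)\to\sigma_k$ does not depend on $S$, and $w_S(\zeta)$ is the mass of $S$ for $q+\sigma_k+\zeta^2$. This function of $\zeta$ has a single critical point, at $\zeta=O(\eta)$, and the solution is nonsingular elsewhere. So the sheets $S$ and $\pi_kS$ form a double cover of $\Omega_k$ with the single branch point
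$$\sigma_k(\varepsilon)+\eta\kappa\,w_S(0)+O(\varepsilon\eta). \tag{2.8}$$

The number $w_S(0)$ determines the pair $\{S,\pi_kS\}$. Indeed, by Lemma 2.3 (ii) it determines the members of $S$ which stay regular at $\sigma_k$, with their orientations. At a double root this suffices. Suppose instead that $e$ and $e'$ collide in a flat arch. The remaining parts of $S$ and $\pi_kS$ are then
$$\{e\},\{e'\},\qquad\text{or}\qquad\{\bar e\},\{\bar e'\},\qquad\text{or}\qquad\{e,\bar e'\},\{e',\bar e\}.$$
The flat mass has coefficient $1$, $-1$ or $0$, respectively, so Lemma 2.3 (ii) distinguishes these cases too.

For small $\varepsilon$ the points (2.8) are therefore distinct. A loop around one of them exchanges $S$ with $\pi_kS$ and fixes all other labels. The group generated by these transpositions contains every $\pi_k$, so it is transitive by Lemma 2.3 (iii). A transitive group generated by transpositions is the full symmetric group. ∎

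**Proof of Theorem 2.1** Let $S^*$ be the selection of the $r$ chosen real arches of $q$, oriented from left to right. Take $\varepsilon>0$ small and $c$ real and near $c_\varepsilon(0)$. By uniqueness in the implicit function theorem, $p=p_{S^*}(c)$ and its $r+1$ arches are real. The arches are disjoint and lie inside $(0,1)$.

Since $p$ is close to $p^0$, it has at most $d+2$ zeros in $[0,1]$, and $p(0)>0$. The two sign changes inside each arch account for all these zeros. So Lemma 2.4 applies, and (2.5) is condition (2.2). By Lemma 2.1, $c$ is admissible and
$$V_\alpha(c)=V_{S^*}(c),\qquad\text{where } V_S(c)=-c(p_S(c)).$$

We show that the germs $V_S$ are distinct. Let $\beta$ be the symmetric form (2.4), with the integral summed over $e_0(p)$ and the arches of $S$. Equation (2.5) reads $c=\beta(p,\cdot)$, and Lemma 2.2 (ii) gives $dc=\beta(dp,\cdot)$. Hence $c(dp)=dc(p)$, and the gradient of $V_S$ is $-2p_S$.

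If two germs $V_S$ were equal, all would be equal by Claim 2.1, and so would all the $p_S$. But at $\sigma=0$, equation (2.6) gives
$$v_0=q(0)-\eta\kappa\,w(S)+O(\varepsilon\eta).$$
This differs for $S^*$ and its reverse, because $w(S^*)>0$.

Each $V_S$ comes from a nonsingular solution of a polynomial system over $\mathbb Q[c]$, so it is algebraic over $\mathbb Q(c)$. Analytic continuation preserves polynomial identities. Thus the $V_S$ are conjugate, and the field they generate has automorphisms over $\mathbb Q(c)$ which permute them arbitrarily. These extend to the splitting field of $V_{S^*}$. Its Galois group therefore has a subgroup mapping onto $\mathfrak S_{D_n}$.

By Hilbert's irreducibility theorem, an irreducible polynomial over $\mathbb Q(c)$ stays irreducible, with the same Galois group, on a set of rational points which is dense in $\mathbb R^{n+1}$ (cf. Serre (1992), Chapter 3). Dividing $c$ by $c_0$ gives the set $U$ and proves (i).

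Suppose that $V_\alpha(c)$ has root degree $k$. The Galois group of the normal closure of the corresponding tower has a subnormal series whose factors are abelian or subgroups of $\mathfrak S_k$. The alternating group of degree $D_n$ is a simple subquotient of this group, and hence a subquotient of one factor. So $D_n!/2\le k!$, and $k\ge D_n$. Once the knots are given, (2.5) is a nonsingular linear system for $p$. Hence $V_\alpha(c)$ lies in the field generated by the knots, which completes (ii).

Finally, as $\varepsilon$ and $\alpha$ tend to zero, $c_\varepsilon(0)$ tends to the moment vector of the bump of $p^0$ on $(\frac12,\frac34)$. This vector is interior to the domain of $V_0$, which proves the last assertion. ∎

### 2.2 A matching upper bound

**Theorem 2.2** Let $m\in\{1,2\}$, let $n\ge1$, and let $\alpha\ge0$ be rational. For every admissible rational $c$, the number $V_\alpha(c)$ is algebraic of degree at most $11^{n+3}(2n+6)^{n/2+3}$.

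Since $D_n\ge(4r-2)^r$, the two theorems show that the largest degree and the largest root degree of $V_\alpha(c)$ are both $\exp(\frac n2\log n+O(n))$. The proof needs two further lemmas. Let $f$, $p$ and $\mu$ be as in Lemma 2.1.

**Lemma 2.5** The solution $f$ is a spline of class $C^m$ with $R\le n/2+3$ nonzero polynomial pieces.

**Proof** Put $u=(-1)^mf^{(2m-2)}$. By (2.1), $u''=\mu-p$ in $(0,1)$, so $u$ is continuous. If $m=1$, then $f'$ can only jump downwards, which is impossible at a zero of $f$. Thus $f\in C^m$ in both cases, and $u\ge0$ at the interior zeros of $f$.

In each component $(a,b)$ of $\{f>0\}$ with $0<a<b<1$, the function $u$ has a negative minimum, and $p\le0$ at that point. Between the minimum points of two such components $u$ is not convex, so $p>0$ somewhere. With $R'\ge2$ such components, $p'$ therefore has at least $2R'-3$ zeros. Hence $R'\le n/2+1$. At most two further components reach $0$ or $1$, and $f$ is a polynomial on each component. ∎

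A knot is a point of $(0,1)$ where the polynomial changes. Call it a *junction* if $f$ vanishes on one side, and a *contact* otherwise. Contacts occur only for $m=2$. At a contact $z_i$ we have $f=f'=0$ and $f''\ge0$, and $f'''$ jumps by $\mu_i=\mu\{z_i\}>0$.

If a nonzero piece reaches $0$, then (2.1) and $f\ge0$ give $f^{(m)}(0)=0$. For $m=2$ they also give $f(0)=0$ or $f'''(0)=0$, and we fix one of these which holds. We treat the end point $1$ in the same way.

Suppose that there is at least one knot. Each nonzero piece is determined by the equation $f^{(2m)}=(-1)^{m+1}p$, by $m$-fold zeros at its knots, and by these boundary conditions. On $[a,b]$ the solution for $p=(t-a)^j$ is
$$(b-a)^{j+2m}\,\phi_j\big((t-a)/(b-a)\big),$$
where $\phi_j\in\mathbb Q[t]$ has degree $j+2m$. Give $p_j$ the weight $n+1-j$, and give $t$ and the knots the weight $1$. Then each piece is a polynomial over $\mathbb Q$ in these variables, of weighted degree at most $n+2m+1$. Let $\Sigma$ be the square system for $p$ and the knots which consists of (2.2) and the continuity of $f^{(m)}$ at each knot.

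**Lemma 2.6** The solution of $\Sigma$ given by $f$ is isolated among the complex solutions.

**Proof** First fix the junctions and omit their equations. We show that the remaining system has a nonsingular Jacobian. Let a real vector $(g,\dot z)$ lie in its kernel, and let $\dot f$ be the corresponding variation of the pieces. At a contact we have $\dot f=0$ and $\dot f'=-f''(z_i)\dot z_i$, and $\dot f''$ jumps by $-\mu_i\dot z_i$. Equation (2.2) and integration by parts on each piece give
$$-\alpha\langle g,g\rangle=-\int g\dot f=\int(\dot f^{(m)})^2+\sum_i\mu_if''(z_i)\dot z_i^2 .$$
So $\dot f^{(m)}=0$. This implies $g=0$ and, since $\mu_i>0$, also $\dot z=0$.

Now take a complex solution tending to the given one, with junctions $z_i'$. Let $F_i$ be the nonzero piece of $f$ at the junction $z_i$, and put $\nu=\max_i|F_i^{(m)}(z_i')|$. Since $F_i$ has a zero of finite order greater than $m$ at $z_i$, its derivatives of order less than $m$ at $z_i'$ are $o(\nu)$. Moving only the junctions therefore changes the pieces and the moments by $o(\nu)$.

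By the first paragraph, $p$ and the contacts also move by $o(\nu)$. The junction equations then give $\nu=o(\nu)$. So $\nu=0$ near the given solution, and the two solutions coincide. ∎

**Proof of Theorem 2.2** If there is no knot, then $\mu$ is carried by $\{0,1\}$. So $f$ is the unique minimizer of the objective among the polynomials of degree at most $n+2m$ which satisfy the equality constraints and vanish at the end points where $f$ does. It follows that $V_\alpha(c)$ is rational.

Otherwise, group the nonzero pieces into maximal chains of adjacent pieces. Let $s$ be the number of chains which reach neither $0$ nor $1$. There are at most $R+s$ knots. The $j$-th moment equation has weighted degree at most $n+2m+2+j$, and each knot equation has weighted degree at most $n+3$.

Substitute $p_j=\gamma_j+x_j^{n+1-j}$ with generic constants $\gamma_j$. Each isolated solution then lifts to $(n+1)!$ isolated solutions. By Bézout's inequality, $\Sigma$ has at most
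$$\binom{2n+2m+2}{n+1}(n+3)^{R+s}\le4^{n+3}(n+3)^{R+s}$$
isolated solutions.

By Lemma 2.6 our solution is algebraic, and its conjugates are isolated solutions with distinct knots. Interchanging the knot lists of two interior chains with the same number of pieces preserves $\Sigma$ and leaves $p$ unchanged. These interchanges generate a group of order at least $s!/2^R$, since the distinct orderings of the chain lengths are compositions of an integer at most $R$. So each conjugate of $V_\alpha(c)=-c(p)$ accounts for at least $s!/2^R$ isolated solutions. The degree is therefore at most
$$4^{n+3}(2n+6)^R\,\frac{(n+3)^s}{s!}\le4^{n+3}(2n+6)^R\exp(n+3).$$
Lemma 2.5 completes the proof. ∎

### 2.3 An explicit case

The numerical example in Hong (1994) has $m=n=2$. Radicals can fail even for these values.

**Example** Let $m=n=2$, $\alpha=0$, $c_1=23/45$ and $c_2=61/150$. We show that the optimal density has one knot and that this knot cannot be expressed by radicals.

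Use the variable $x=2t-1$, and put
$$\psi(x)=7x^6-35x^4+105x^2-29,\qquad f_0(x)=600+40x+21\psi(x).$$
The function $f_0(2t-1)/600$ has the required moments, but it is negative near $t=1/2$.

Let $\mathcal H$ be the subspace of $W_2^2[-1,1]$ on which the moments of orders $0,1,2$ vanish, with inner product $\int f''g''$. Since $\psi''=210(1-x^2)^2$, we have $\int f_0''g''=0$ for $g\in\mathcal H$. Let
$$G_y(x)=-\tfrac14(1-x)^2(1+y(x+2))\quad(x\ge y),\qquad G_y(x)=G_{-y}(-x)\quad(x\le y).$$
Then $G_y''=\delta_y-\frac12-\frac32xy$. It follows that the reproducing kernel $K_y$ of $\mathcal H$ satisfies
$$K_y''=G_y-\tfrac3{512}\psi(y)(1-x^2)^2,$$
$$k(y):=K_y(y)=\frac{21-111y^2+175y^4-21y^6}{840}-\frac{\psi(y)^2}{35840}.$$

Put $\lambda=-f_0(y)/k(y)$ and $f=f_0+\lambda K_y$, so that $f(y)=0$. As $K_y'(y)=k'(y)/2$, we have $f'(y)=0$ exactly when $y$ is a root of $E=6720(2f_0'k-f_0k')$. Explicitly,
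$$\begin{aligned}E(y)={}&3675y^{12}-82026y^{11}-29400y^{10}+1342110y^9+121275y^8-2254980y^7\\&-205800y^6-1031940y^5+83825y^4+1021230y^3+95526y+825 .\end{aligned}$$

This polynomial changes sign on $(-0.01,0)$. At a root $y$ in this interval we have $0<\lambda<7000$, $\psi(y)<0$ and $|G_y|\le0.3(1-x^2)^2$. Hence $f''\ge(4410-2100)(1-x^2)^2$, so $f$ is convex and nonnegative. Any $g\ge0$ with the same moments satisfies $\int f''(g-f)''=\lambda g(y)\ge0$. Thus $f(2t-1)/600$ is the optimal density, and its only knot is $(1+y)/2$.

The $3$-adic Newton polygon of $E$ has vertices $(0,1)$, $(4,0)$, $(12,1)$. So the irreducible factors of $E$ over $\mathbb Q_3$ have degrees $4$ and $8$. The $7$-adic polygon has vertices $(0,0)$, $(1,0)$, $(12,2)$. So the factors over $\mathbb Q_7$ have degrees $1$ and $11$. Therefore $E$ is irreducible over $\mathbb Q$, and its Galois group is doubly transitive. A solvable primitive group has prime power degree, and $12$ is not a prime power. Hence $y$ cannot be expressed by radicals.
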